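# Memory and Sample Bounds for Reusing a Model on Adaptively Chosen Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

One reason to learn a model of a Markov decision process is that it can be reused for many reward functions. Kearns and Singh showed that when the rewards are fixed in advance, experience and memory nearly linear in the number of states suffice. We ask what is needed when each reward may depend on the MDP and on the policies returned for earlier rewards.

Consider an MDP with $N$ states and $A\ge2$ actions, a fixed discount factor and a fixed, sufficiently small accuracy. An algorithm observes $m$ transitions per state-action pair, where $m$ is at least polylogarithmic. It then solves polynomially many, and at least $AN^{5/3}$, adaptively chosen tasks. We show that the number of bits it must keep between tasks is, up to polylogarithmic factors,

$$NA\cdot\max\{N/m^2,\;N^{1/3}\}.$$

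Thus a nearly linear amount of experience forces nearly quadratic memory, which is far more than the data itself occupies. Additional experience lowers the memory to about $N^{4/3}A$ and no further. The lower bound is unconditional and allows any representation of the model. The upper bound is attained by a sparse model that continually rebuilds itself from the tasks it is given.

## 1 Introduction

Indirect methods of reinforcement learning estimate a model and plan in it, while direct methods learn values without one. The chief attraction of a model is that it survives a change of task, and the chief objection is its size. Kearns and Singh [1] largely removed this objection. At fixed accuracy and discount, logarithmically many transitions from each state-action pair give a sparse model that is good enough for planning. Serving $L$ reward functions costs only a further factor of $\log L$. For a single reward, the sample complexity has since been determined up to constants [2], and direct methods come within logarithmic factors of it at high accuracy using linear memory [3].

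The guarantee for many rewards requires that they be chosen independently of the data. This excludes a natural use of a model, in which a designer proposes a reward, inspects the resulting policy and revises the reward.

Known techniques handle such adaptive use only at a high cost in memory. One can learn a model that is accurate for all rewards, which takes on the order of $N^2A$ transitions [4]. One can add noise to every backup, as in adaptive data analysis [5, 6], and store about $NA\sqrt L$ transitions. Or one can apply private multiplicative weights [7, 6] at each pair, which needs only polylogarithmically many transitions per pair (see [8] for lower bounds) but maintains $N^2A$ weights. Once $L\ge N^2$, all three use quadratic memory.

In this paper we determine the trade-off between experience and memory, up to polylogarithmic factors, for fixed discount, fixed small accuracy and polynomially many tasks $L\ge AN^{5/3}$. To our knowledge, no superlinear lower bound on memory was known for this problem, and no subquadratic algorithm was known for $L\ge N^2$.

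The closest earlier results come from outside reinforcement learning. Fingerprinting attacks [9, 10] limit the number of adaptive queries that a sample can answer, but they need either cryptographic assumptions or a domain exponentially larger than the sample. Dinur et al. [11] turn such attacks into space lower bounds for efficient algorithms under cryptographic assumptions. Kaplan et al. [12] use bounded storage in place of cryptography to separate adaptive from oblivious streaming on a problem constructed for that purpose. Peng and Rubinstein [13] show that about $\sqrt N$ memory is necessary and sufficient for prediction with $N$ experts against an adaptive adversary.

We use several ideas from this literature. Our lower bound combines the scoring rule of [10] with information arguments in the style of [14, 15]. Our algorithm uses the pools and eviction rule of Peng and Zhang [16], and it protects its own random choices by differential privacy, as in [17, 18]. Its main new component is a ladder of short-lived models that correct one another, so that the stored transitions rarely influence what the user sees.

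## 2 MDP Basics

Let $M$ be an MDP with states $[N]=\{1,\dots,N\}$, where $N\ge2$, and with $A$ actions. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. We write $P_{i,a}$ for the distribution of the next state after action $a$ in state $i$. For a distribution $p$ and a function $f$ on states, $p\cdot f$ is the expectation of $f$ under $p$.

A *task* is a reward function $r(i,a)\in[0,1]$. It determines the discounted value $V^\pi$ of each stationary policy $\pi$, and the optimal values

$$Q^*(i,a)=r(i,a)+\gamma P_{i,a}\cdot V^*,\qquad V^*(i)=\max_aQ^*(i,a).$$

A policy, possibly randomized, is *$\epsilon$-optimal* if $V^\pi\ge V^*-\epsilon$ at every state. A policy that is greedy for $Q$ is $2H\|Q-Q^*\|_\infty$-optimal [19].

Experience comes from the parallel sampling subroutine $\mathrm{PS}(M)$ of [1]. Each call returns one next state for each of the $NA$ pairs, and all draws are independent.

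## 3 The Adaptive Task Model

An algorithm works in two stages. In the first, it makes $m\ge1$ calls to $\mathrm{PS}(M)$ and stores whatever it likes in a memory of $S$ bits. In the second, a *user* presents $L$ tasks, one at a time. For each task, the algorithm reads the reward function and its memory, returns a policy, and may rewrite its memory. Computation within a task is unrestricted, but only the $S$ bits are carried to the next task.

The user may choose each reward as any function of $M$, of the policies returned so far, and of its own coins. It sees neither the sampled transitions nor the memory. We call the algorithm *$(\epsilon,\delta)$-correct for $L$ tasks* if, for every $M$ and every user, with probability at least $1-\delta$ all $L$ policies are $\epsilon$-optimal.

Suppose the user knows $M$ but ignores the returned policies. Then the analysis of [1] applies, and for fixed $\gamma$ and $\epsilon$ it gives $m=O(\log(NAL/\delta))$ and $S=O(NAm\log N)$. Any larger cost is therefore due to feedback from policies to rewards.

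## 4 The Learning Algorithm

The algorithm keeps one data structure for each state-action pair. Fix a pair and write $p=P_{i,a}$. Its structure must estimate $p\cdot f$ to within $\xi\in(0,1)$ for each of $T$ adaptively chosen queries $f\in[0,1]^N$, with failure probability at most $\delta'$. An integer $1\le k\le N^{1/3}$ controls the trade-off.

The difficulty is that a stored sample wears out as answers reveal it to the user. We therefore answer queries from disposable models built out of uniformly random states. These are corrected by other disposable models, and only the last model in the chain is compared with real data.

The parameters are

$$
\begin{aligned}
&J=\lceil\log_2(T+1)\rceil, &&\alpha=1/\lceil 32J/\xi\rceil, &&s=\lceil N/k^3\rceil,\\
&B=\lceil2\alpha^{-2}\ln N\rceil, &&D=\lceil3k^2\alpha^{-1}\ln(1/\alpha)\rceil, &&E=D/\alpha,\\
&W=BE, &&K=14+4W/\alpha, &&U=2J(2^JK+T)+T(1/\alpha+3),\\
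&\lambda=\alpha^{-1}\ln(3U/\delta'), &&\delta_0=\alpha\delta'/(162JU^2), &&n=\lceil400\alpha^{-1}\lambda\sqrt{K+1}\,\ln(2/\delta_0)\rceil.
\end{aligned}
$$

Up to factors polynomial in $1/\xi$ and $\log(NT/\delta')$, the quantities $W$ and $K$ are of order $k^2$, and $n$ is of order $k$.

**Stored experience.** Draw $\lceil k\ln(3k/\delta')\rceil$ states from $p$, and call the resulting set the *core*. Draw and store $n$ further states, called the *top sample*.

**Trackers.** A tracker maintains a distribution on states while being fed $W$ *gain vectors* in $[-1,1]^N$. These arrive in $E$ epochs of $B$ steps each. The tracker has $s$ independent *pools*, initially empty, and operates as follows.

- At the start of an epoch, each pool receives a new entry holding a uniformly random state.
- During the epoch, the tracker's distribution is supported on the states in the core and in its pools. The weight of a state is proportional to $\exp(\alpha\cdot\text{its gain so far in this epoch})$.
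- At the end of the epoch, each pool is scanned from oldest entry to youngest. An entry $y$ is deleted if some older entry retained in this scan has average gain, over the lifetime of $y$, at least that of $y$ minus $\alpha$.

The *seed* $\omega$ of a tracker is the list of its $sE$ random states. They are drawn only when needed, so the seed is never stored.

**The ladder.** There are levels $1,\dots,J$, each consisting of $n$ independent trackers that are fed the same vectors. When a level has been fed $W$ vectors, its trackers are discarded and replaced by fresh ones. We call the period between replacements a *life*.

For a query $f$ and a level $j\le J$, let $\hat v_j$ be the average of $u\cdot f$ over the current distributions $u$ of that level's trackers. Let $\hat v_{J+1}$ be the average of $f$ over the top sample. A *test* of a number $z$ is an independent coin that *fires* with probability $1/(1+e^{-\lambda z})$.

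To answer a query, round $f$ down to multiples of $\alpha$ and perform two steps.

1. *Sweep.* For $j=1,\dots,J$ and $\sigma=\pm1$, test $\sigma(\hat v_{j+1}-\hat v_j)-25\alpha$. If such a test fires, we say that *edge $j$ fires*. In that case feed $\sigma f$ to level $j$, feed $-\sigma f/2$ to level $j+1$ if $j<J$, and begin a new sweep.
2. *Read out.* After a sweep in which nothing fires, test $\theta-\hat v_1$ for $\theta=0,\alpha,2\alpha,\dots$. Return the first $\theta$ whose test fires, and feed the zero vector to level 1.

The structure gives up, and answers 0 from then on, if edge $J$ fires $K+1$ times or if more than $U$ tests would be needed in total.

**Planning.** Given a reward $r$, start from $V_0=0$ and run $\ell=\lceil H\ln(4H^2/\epsilon)\rceil$ iterations of

$$Q_{t+1}(i,a)=r(i,a)+\gamma H\cdot\big[\text{answer of structure }(i,a)\text{ to the query }V_t/H\big]. \tag{1}$$

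Here $V_{t+1}(i)$ is $\max_aQ_{t+1}(i,a)$ clipped to $[0,H]$. Return a greedy policy for $Q_\ell$. The structures use $T=L\ell$, $\xi=\epsilon/(4H^3)$ and $\delta'=\delta/(NA)$.

## 5 Bounds on Memory and Experience

Our main result is the following.

**Theorem 1.** *There are absolute constants $C,c,N_0>0$ for which the following hold.*

- *Let $\epsilon\in(0,1]$, $\delta\in(0,1/10]$ and $\Lambda=(H\ln(NAL/\delta)/\epsilon)^C$. For every integer $1\le k\le N^{1/3}$, the algorithm of Section 4 is $(\epsilon,\delta)$-correct for $L$ tasks, with*
$$m\le\Lambda k\qquad\text{and}\qquad S\le\Lambda\,N^2A/k^2. \tag{2}$$

- *Let $N\ge N_0$, $A\ge2$, $\epsilon\le\gamma/320$ and $L\ge AN^{5/3}$. Every algorithm that is $(\epsilon,1/10)$-correct for $L$ tasks satisfies*
$$S\ge c\,NA\cdot\max\{N/m^2,\;N^{1/3}\}. \tag{3}$$

Fix $\gamma$, $\epsilon\le\gamma/320$ and $\delta=1/10$, and let $AN^{5/3}\le L\le\mathrm{poly}(NA)$. Then $\Lambda$ is polylogarithmic. For any budget $m\ge\Lambda$, the choice $k=\lfloor\min\{m/\Lambda,N^{1/3}\}\rfloor$ makes (2) match (3) up to polylogarithmic factors. We note four consequences in this regime before giving the proofs.

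First, the two economies found in [1], in experience and in memory, come apart. Polylogarithmically many transitions per pair still suffice, but then the memory must be nearly that of a full transition table. Since the data has nearly linear size, the extra memory is needed to record information about earlier tasks.

Second, no amount of initial experience restores linear memory. The proof gives $S=\Omega(N^{4/3}A)$ even if the first stage is handed $M$ itself.

Third, an accurate model is still unnecessary. About $N^{4/3}A$ transitions and bits support any polynomial number of adaptive tasks.

Fourth, the model must be rewritten as it is used. For $L\ge AN^2$, we show below that a read-only memory needs $\Omega(N^{3/2}A)$ bits. For the same $L$, an algorithm with nearly linear memory needs nearly $\sqrt N$ calls to $\mathrm{PS}(M)$ even if it may make them during the tasks, as a direct method would.

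We have not optimized the constants or the dependence on $\epsilon$ and $H$. We do not claim matching bounds for $L<AN^{5/3}$.

### 5.1 Proof of the upper bound

We analyze one structure. The user and all the other structures together form an *analyst*, who sees only this structure's answers and whose randomness is independent of it.

Call the core *complete* if it contains every state $x$ with $p(x)\ge1/k$. There are at most $k$ such states, so the core is complete with probability at least $1-\delta'/3$. We condition on a complete core.

**Lemma 2.** *A pool never has more than $2+(2+2\ln E)/\alpha$ entries.*

*Proof.* The argument follows [16]. Consider consecutive entries $y'$ and $y$ after a scan, with ages $e'>e$ measured in epochs. Let $\mu'$ and $\mu$ be their average gains over their own lifetimes, and let $\mu''$ be the average gain of $y'$ over the lifetime of $y$.

Since $y$ was retained, $\mu>\mu''+\alpha$. Since gains lie in $[-1,1]$,
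$$\mu'\le\mu''+2(1-e/e')\le\mu''+2\ln(e'/e).$$
Hence $\mu-2\ln e>\mu'-2\ln e'+\alpha$. The quantity $\mu-2\ln e$ lies in $[-1-2\ln E,\,1]$, which bounds the number of retained entries. Only one entry is added before the next scan. ∎

For a fixed sequence of gain vectors, let $u_t^\omega$ be the tracker's distribution just before step $t$, and let $\bar u_t=\mathbf E_\omega u_t^\omega$. The distribution $\bar u_t$ is a deterministic function of $g_1,\dots,g_{t-1}$. The next inequality therefore holds for every sequence, however it was generated.

**Lemma 3.** *For all $g_1,\dots,g_W\in[-1,1]^N$, we have $\sum_{t=1}^W(p-\bar u_t)\cdot g_t\le7\alpha W$.*

*Proof.* Let $G=\sum_tg_t$ and $\mathcal G=\{x:G(x)\ge p\cdot G-\alpha W\}$. Since $G-p\cdot G$ has mean zero under $p$ and is at most $2W$, we have $p(\mathcal G)\ge\alpha/(2+\alpha)\ge\alpha/3$.

By the standard bound for exponential weights, in each epoch the tracker earns at least the gain of any state in its support, less $(\ln N)/\alpha+\alpha B/2\le\alpha B$. If $\mathcal G$ meets the core, the tracker therefore earns at least $p\cdot G-2\alpha W$, and we are done. Otherwise completeness of the core gives $|\mathcal G|\ge\alpha k/3$.

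Fix one pool. The fate of an entry depends only on that entry and on older ones. Let $\tau(x,e)$ be the epoch at whose end $x$ would be deleted if it were drawn at epoch $e$, with $\tau(x,e)=\infty$ if it would never be deleted. This is determined by the draws before epoch $e$. If it is finite, then some older entry is present throughout epochs $e,\dots,\tau(x,e)$, whatever is drawn from epoch $e$ on. On those epochs, the average gain of that entry is at least that of $x$ minus $\alpha$.

For each $x$, walk through the epochs starting at $e=1$. If $\tau(x,e)$ is finite, jump to $\tau(x,e)+1$. Otherwise call $e$ an *opening* for $x$ and move to $e+1$. Say that the pool *covers* $x$ if $x$ has at most $D$ openings or is drawn at one of its first $D$ openings. In the latter case $x$ stays in the pool to the end.

If the pool covers some $x\in\mathcal G$, the tracker earns at least
$$G(x)-\alpha W-2BD-\alpha W\ \ge\ p\cdot G-5\alpha W.$$
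The three losses come from the jumps, the openings and exponential weights, respectively.

Let $Z_e$ be the set of $x\in\mathcal G$ for which $e$ is one of the first $D$ openings. It is determined by the draws before epoch $e$. Hence the partial products of
$$\mathbf 1\{\text{the draw at epoch }e\text{ is not in }Z_e\}\,\exp(|Z_e|/N)$$
form a supermartingale. If no member of $\mathcal G$ is covered, then every $Z_e$ is missed and $\sum_e|Z_e|=D|\mathcal G|$. This has probability at most $\exp(-D|\mathcal G|/N)$.

The pools are independent, so all $s$ of them fail with probability at most $\exp(-sD|\mathcal G|/N)\le\alpha$. In that event the tracker falls short of $p\cdot G$ by at most $2W$. Its expected shortfall is thus at most $5\alpha W+2\alpha W$. ∎

For the current rounded query $f$, put $v_j=\bar u\cdot f$, where $\bar u$ is the mean distribution determined by the vectors fed to level $j$ in its current life. Put $v_{J+1}=p\cdot f$. We next show that the analyst cannot drive $\hat v_j$ away from $v_j$.

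Recall that an algorithm is *$(\epsilon_0,\delta_0)$-differentially private* if, whenever two inputs differ in one item, the probabilities $q,q'$ that they give to any output event satisfy $q\le e^{\epsilon_0}q'+\delta_0$. We use the following published result.

**Generalization theorem** (Bassily et al. [6]). *Let $\epsilon_0\in(0,1/3)$, $\delta_0\in(0,\epsilon_0/4)$ and $n\ge\epsilon_0^{-2}\log(4\epsilon_0/\delta_0)$. Suppose an $(\epsilon_0,\delta_0)$-differentially private algorithm maps $n$ independent draws from a distribution to a function $h$ with values in $[0,1]$. Then the empirical and true means of $h$ differ by at least $18\epsilon_0$ with probability at most $\delta_0/\epsilon_0$.*

**Lemma 4.** *With probability at least $1-2\delta'/3$, every test that is performed has both of the following properties.*

*(a) If the tested number is at least $\alpha$ the test fires, and if it is at most $-\alpha$ the test does not fire.*

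*(b) Each $\hat v_j$ appearing in the test satisfies $|\hat v_j-v_j|\le\alpha$.*

*Proof.* Property (a) fails with probability at most $Ue^{-\lambda\alpha}=\delta'/3$.

For (b), imagine that all seeds are drawn in advance. A *batch* is either the top sample or the $n$ seeds of one life of one level. At most $3JU$ batches can be used. Fix one of them, and condition on the others and on the analyst's coins. All queries, answers and gain vectors are then functions of the sequence of test outcomes.

We show that this sequence is differentially private in the chosen batch. As in the target-charging technique [20], we pay only for tests that fire. At most $K+1$ tests involving the batch can fire. For the top sample this is enforced by the rule for giving up. For a life it holds because each such firing feeds the level one vector, and $W\le K$.

Change one item of the batch. Given the previous outcomes, the log-odds of a test involving the batch drop by some $y$ with $|y|\le\kappa:=\lambda/n$. Other tests are unaffected. Let $\phi$ be the original firing probability and $F$ the indicator of firing. The log-likelihood ratio of the outcome, original against changed, is
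$$\Delta=yF+\ln(1-\phi+\phi e^{-y}).$$
Set $\nu=1/(4\kappa\sqrt{K+1})$ and $\beta=3\nu^2\kappa^2$. Then $\nu\ge1$ and $\nu\kappa\le1/4$, and
$$\mathbf E\,e^{\nu\Delta-\beta F}=(1-\phi+\phi e^{\nu y-\beta})(1-\phi+\phi e^{-y})^\nu\le\exp\!\Big(\phi\big[e^{\nu y-\beta}-1-\nu(1-e^{-y})\big]\Big).$$
With $w=\nu(y-y^2)$ we have $|w|\le\tfrac54\nu\kappa<\tfrac12$, so
$$1+\nu(1-e^{-y})\ge1+w\ge e^{w-w^2}\ge e^{\nu y-\beta}.$$
The expectation above is therefore at most 1.

Multiplying over the tests, the total log-likelihood ratio satisfies $\mathbf E\,e^{\nu\sum\Delta}\le e^{\beta(K+1)}=e^{3/16}<2$. With $\epsilon_0=\alpha/18$, it exceeds $\epsilon_0$ with probability at most $2e^{-\nu\epsilon_0}\le\delta_0$. Hence the sequence of outcomes is $(\epsilon_0,\delta_0)$-differentially private.

At any given test involving the batch, $\hat v_j$ and $v_j$ are the empirical and true means of a function determined by the earlier outcomes. This function is $\omega\mapsto u^\omega\cdot f$ for a life, and $f$ itself for the top sample. Our choice of $n$ meets the hypothesis of the generalization theorem. A union bound over batches and tests shows that (b) fails with probability at most $3JU^2\delta_0/\epsilon_0=\delta'/3$. ∎

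**Lemma 5.** *On the event of Lemma 4, the structure never gives up, and all its answers are accurate to within $\xi$.*

*Proof.* By Lemma 4, a firing of edge $j$ with sign $\sigma$ implies $\sigma(v_{j+1}-v_j)\ge22\alpha$. A sweep with no firing implies $|v_{j+1}-v_j|\le28\alpha$ for all $j$.

Consider any moment of the run. Let $K_j$ be the number of firings of edge $j$ so far, let $K_0\le T$ be the number of read-outs, and put $Y=\sum_{j=1}^J2^jK_j$. Let $\mathcal R_j$ be the sum of $(p-\bar u)\cdot g$ over all vectors $g$ fed to level $j$, where $\bar u$ is the level's mean distribution just before $g$ is fed. Applying Lemma 3 to completed lives, and the trivial bound to the current life, gives
$$\mathcal R_j\le7\alpha(K_{j-1}+K_j)+2W. \tag{4}$$

Now consider $\sum_j2^j\mathcal R_j$. A read-out contributes nothing to it. A firing of edge $j$ contributes
$$2^j\sigma(p\cdot f-v_j)-2^{j+1}\frac\sigma2(p\cdot f-v_{j+1})=2^j\sigma(v_{j+1}-v_j)\ge22\alpha\,2^j.$$
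The unknown value $p\cdot f$ cancels, so we need not know which of the two levels was wrong. The formula also holds for $j=J$, since $v_{J+1}=p\cdot f$. Together with (4), this gives
$$22\alpha Y\le7\alpha(3Y+2T)+2^{J+2}W.$$
Since $T\le2^J$, we obtain $Y\le2^JK$. In particular, $K_J\le K$.

At most $Y+T$ sweeps are begun, and by (a) each read-out ends within $1/\alpha+3$ tests. Hence at most $U$ tests are needed, and the structure never gives up.

At a read-out, $|v_1-p\cdot f|\le28\alpha J$. By (a) and (b), the returned value is within $3\alpha$ of $v_1$. Rounding the query costs a further $\alpha$, so the total error is at most $32\alpha J\le\xi$. ∎

We can now prove the first part of Theorem 1. With probability at least $1-\delta$, all $NA$ structures answer all their queries accurately. Then (1) gives $\|Q_{t+1}-Q^*\|_\infty\le\gamma\|V_t-V^*\|_\infty+H\xi$, and so
$$\|Q_\ell-Q^*\|_\infty\le\gamma^\ell H+H^2\xi\le\epsilon/(2H).$$
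Every returned policy is therefore $\epsilon$-optimal.

It remains to count resources. Each structure uses $n+\lceil k\ln(3k/\delta')\rceil$ samples. A pool stores its entries, their ages, and the gain of each entry since its own arrival and since the arrival of each younger entry. By Lemma 2, this is $O(\alpha^{-2}\log^2E)$ numbers. Gains are multiples of $\alpha/2$, so each number takes $O(\log(NW/\alpha))$ bits.

The gains of core states are the same for all trackers of a level, and are stored once per level. Each structure thus holds $Jns$ pools, $J$ sets of core counters, its samples, and $O(J)$ further counters. Up to a factor $\Lambda$, this is $ks+k=O(N/k^2)$ bits, which proves (2).

### 5.2 Proof of the lower bound

The symbols introduced in Sections 4 and 5.1 are reused here with new meanings. We prove a more general statement, which separates what the algorithm knows initially from what it can write down later. Let $c_0=10^{-27}$.

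**Proposition 6.** *Let $A\ge2$ and $\epsilon\le\gamma/320$, and let $\mu,b$ be positive integers with $\mu^2b\le c_0N$. Suppose an algorithm has free read access to a random tape and to a record $\Omega$ prepared before the tasks, which is either*

*(i) a list of at most $\mu NA$ transitions, sampled from pairs that may be chosen adaptively, or*

*(ii) a string of $\mu NA$ bits that depends arbitrarily on $M$, the tape and further randomness.*

*Suppose it also has $bNA$ bits of writable memory, initialized from $\Omega$ and the tape. Then it is not $(\epsilon,1/10)$-correct for $10^{18}\mu^2NA$ tasks.*

To deduce (3), let $b=\max\{1,\lceil S/(NA)\rceil\}$ and $\mu=\min\{m,b\}$. Take $\Omega$ to be the sample if $m\le b$, and the initial memory otherwise. If $\mu^2b\le c_0N$, then $\mu^3\le c_0N$, so the proposition contradicts correctness within $AN^{5/3}$ tasks. Hence $m^2b>c_0N$ and $b^3>c_0N$. For $N\ge1/c_0$ this forces $b\ge2$, so $S\ge bNA/2$, and (3) follows.

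The proposition never uses more than $AN^2$ tasks. The fourth consequence of Theorem 1 therefore follows from case (ii) with $b=1$, and from case (i) with all calls to $\mathrm{PS}(M)$ placed in $\Omega$.

In the proof, the user hides a weak signal on the successors of each pair, among many decoys. Whenever the policies become correlated with the signal at some successor, the user withdraws the signal there. A correct algorithm must keep finding new successors, and a small memory cannot find them quickly enough.

Assume for a contradiction that the algorithm is correct, and set
$$k=10^7\mu,\qquad d=10^{10}kb,\qquad T=(60k)^2,\qquad\eta=1/100.$$

**The MDP.** There are $\lfloor N/2\rfloor$ *source* states, and all other states are absorbing. The absorbing states include a *reference* state and $kd\le N/1000$ *sinks*, indexed by $(j,x)\in[k]\times[d]$. At each source, action 0 leads to the reference state. The remaining source-action pairs are called *rows*. Their number is $R=\lfloor N/2\rfloor(A-1)\ge NA/5$.

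A *cell* is a pair $v=(h,j)$, where $h$ is a row and $j\in[k]$. For each cell, draw $X_v$ independently and uniformly from $[d]$. Row $h$ moves to a uniformly random one of the $k$ sinks $(j,X_{(h,j)})$.

**The tasks.** For a row $h=(i,a)$ and an array $q\in\{\pm1\}^{k\times d}$, define a reward as follows. Sink $(j,x)$ pays $(1-\gamma)(1+q(j,x))/2$ per step, and the reference state pays $(1-\gamma)/2$ per step. Actions $a$ and $0$ at state $i$ pay 1. All other rewards are 0.

Then $Q^*(i,a)-Q^*(i,0)=\gamma(P_h\cdot q)/2$, and every other action at $i$ is worse than action 0. Define the *answer* to be $+1$ if the returned policy plays $a$ at $i$ with probability more than $1/2$, and $-1$ otherwise. Since $\epsilon\le\gamma/320$,
$$\text{an }\epsilon\text{-optimal policy answers }\operatorname{sign}(P_h\cdot q)\text{ whenever }|P_h\cdot q|>1/80. \tag{5}$$

**The user.** Each cell is independently *used* ($Y_v=1$) with probability $1-\eta$, and *unused* ($Y_v=0$) otherwise. Each cell has a score, initially 0, and is *retired* once its score reaches $600k$. A cell is *live* if it is used and not retired. In each round $t=1,\dots,T$, the user does the following for each row $h$ in turn.

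1. Draw $\rho_{t,h}$ uniformly from $[-1,1]$. For each cell $v$ of the row, draw an independent sign $c_{t,v}$ with mean $\rho_{t,h}$.
2. For each cell $v$ of the row, draw a block $q_{t,v}\in\{\pm1\}^d$ with independent coordinates. They are all unbiased, except that coordinate $X_v$ has mean $c_{t,v}/2$ if $v$ is live.
3. Present the task for row $h$ and the array formed by these $k$ blocks. Let $z_{t,h}$ be the answer.
4. Add $z_{t,h}(c_{t,v}-\rho_{t,h})$ to the score of each cell $v$ of the row that is not retired.

The total number of tasks is $RT\le10^{18}\mu^2NA$.

Let $\mathcal C$ consist of the tape and all the variables $\rho_{t,h}$ and $c_{t,v}$. For a cell $v$, put
$$\Gamma_v=\big(\Omega,\ \mathcal C,\ (Y_w)_{w\ne v},\ (X_w)_{w\ne v,\,Y_w=1}\big).$$
Note that $Y_v$ is independent of $(\Gamma_v,X_v)$. Below, $\operatorname{avg}_v$ denotes an average over the $Rk$ cells, $\mathrm{TV}$ is total variation distance, and information is measured in nats.

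**Lemma 7.** $\operatorname{avg}_v\mathbf E\,\mathrm{TV}\big(\mathrm{law}(X_v\mid\Gamma_v),\ \mathrm{uniform}\big)\le1/100$.

*Proof.* In case (i), each transition reveals at most one $X_v$. Given the record and the tape, the unrevealed ones remain independent and uniform. The average is therefore at most $\mu NA/(Rk)\le5\mu/k$.

In case (ii), condition on $\mathcal C$. Let $\mathcal U_\theta$ be an independent random set containing each cell with probability $\theta$, and put $\varphi(\theta)=I(\Omega;X_{\mathcal U_\theta}\mid\mathcal U_\theta)$. Differentiating with respect to each inclusion probability gives
$$\varphi'(\theta)=\sum_vI\big(\Omega;X_v\mid X_{\mathcal U_\theta\setminus v},\ \mathcal U_\theta\setminus v\big).$$
The $X_v$ are independent, so each term equals $\ln d$ minus the entropy of $X_v$ given $\Omega$ and the conditioning variables. Hence $\varphi'$ is nondecreasing, and $\eta\,\varphi'(1-\eta)\le\varphi(1)\le\mu NA$.

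The average term of $\varphi'(1-\eta)$ is thus at most $500\mu/k=5\cdot10^{-5}$. The term for $v$ is the expected KL divergence of $\mathrm{law}(X_v\mid\Gamma_v)$ from uniform. Pinsker's and Jensen's inequalities finish the proof. ∎

Let $\Pi_t$ consist of the $R$ answers of round $t$ and the writable memory at the end of that round. It has at most $bNA+R\le6bR$ bits. Write $\Pi=(\Pi_1,\dots,\Pi_T)$. All scores are functions of $\Pi$ and $\mathcal C$.

Given $\Gamma_v$, let $\mathbf P_0$ be the law of $\Pi$ when the interaction is run with $Y_v=0$. Let $\mathbf P_x$ be its law when it is run with $Y_v=1$ and $X_v=x$. These laws are well defined, because the positions $X_w$ of unused cells affect nothing once $\Omega$ is given.

**Lemma 8.** $\operatorname{avg}_v\mathbf E\,\frac1d\sum_{x=1}^d\mathrm{TV}(\mathbf P_0,\mathbf P_x)\le1/100$.

*Proof.* Condition on $\Gamma_v$ and $\Pi_{<t}$. The blocks of round $t$ are then independent, and $\Pi_t$ is a function of them. All blocks other than $q_{t,v}$ have the same law in the two experiments. If $v$ is retired, so does $q_{t,v}$.

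Otherwise, the law of $q_{t,v}$ under $\mathbf P_x$ has density $1+c_{t,v}\,q_{t,v}(x)/2$ with respect to its uniform law under $\mathbf P_0$. The likelihood ratio of $\Pi_t$ is then $1+c_{t,v}\psi_x/2$, where
$$\psi_x=\mathbf E_0[q_{t,v}(x)\mid\Pi_{\le t},\Gamma_v].$$
This variable has conditional mean zero. Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$, the conditional KL divergence is at most $\mathbf E_0\psi_x^2/4$. By Pinsker's inequality, this is at most half the conditional mutual information between $q_{t,v}(x)$ and $\Pi_t$ under $\mathbf P_0$.

The coordinates of $q_{t,v}$ are independent, so these mutual informations sum to at most that of the whole block. The chain rule for KL divergence now gives
$$\mathbf E\sum_x\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_x)\le\frac12\sum_tI(q_{t,v};\Pi_t\mid\Pi_{<t},\Gamma_v,Y_v=0). \tag{6}$$

Let $\Gamma=(\Omega,\mathcal C,(Y_w)_w,(X_w)_{Y_w=1})$. On the event $Y_v=0$, which has probability $\eta$, conditioning on $\Gamma_v$ is the same as conditioning on $\Gamma$. Given $\Gamma$ and $\Pi_{<t}$, all blocks of round $t$ are independent. Therefore
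$$\eta\sum_vI(q_{t,v};\Pi_t\mid\Pi_{<t},\Gamma_v,Y_v=0)\le\sum_vI(q_{t,v};\Pi_t\mid\Pi_{<t},\Gamma)\le6bR.$$
Combining this with (6), the expected KL divergence, averaged over $v$ and $x$, is at most $3bT/(\eta kd)=1.08\cdot10^{-4}$. Pinsker's and Jensen's inequalities again finish the proof. ∎

**Lemma 9.** $\operatorname{avg}_v\Pr[v\text{ is unused or is ever retired}]\le1/25$.

*Proof.* If $Y_v=0$, the signs $c_{t,v}$ do not influence any answer. Given all the answers and all the $\rho_{t,h}$, the terms $z_{t,h}(c_{t,v}-\rho_{t,h})$ are then independent, with mean zero and variance at most 1. Kolmogorov's inequality gives
$$\Pr[v\text{ is retired}\mid Y_v=0]\le T/(600k)^2=1/100.$$
On the other hand,
$$\Pr[v\text{ is retired}\mid Y_v=1]=\mathbf E\sum_x\Pr[X_v=x\mid\Gamma_v]\,\mathbf P_x(v\text{ is retired}).$$
On average over $v$, replacing the conditional law of $X_v$ by the uniform law changes this by at most $1/100$, by Lemma 7. Replacing each $\mathbf P_x$ by $\mathbf P_0$ changes it by at most another $1/100$, by Lemma 8. Its average is therefore at most $3/100$. Adding $\Pr[Y_v=0]=1/100$ proves the lemma. ∎

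It remains to show that correct answers force the scores to grow too fast. We use the fingerprinting identity of [10], whose proof is short. Suppose $z$ depends on $\rho$ only through independent signs $c_1,c_2,\dots$ of mean $\rho$, and let $g(\rho)=\mathbf E[z\mid\rho]$. Differentiating the product measure gives
$$\mathbf E\Big[z\sum_j(c_j-\rho)\ \Big|\ \rho\Big]=(1-\rho^2)g'(\rho).$$
For $\rho$ uniform on $[-1,1]$, integration by parts yields $\mathbf E[z\sum_j(c_j-\rho)]=2\,\mathbf E[\rho z]$.

Apply this to the live cells of row $h$ in round $t$, conditionally on everything that happened before $\rho_{t,h}$ was drawn. Summing over rounds and rows,
$$\mathbf E\sum_{v\text{ used}}(\text{final score of }v)=2\sum_{t,h}\mathbf E[\rho_{t,h}z_{t,h}]. \tag{7}$$
No score exceeds $600k+2$, so the left side is at most $Rk(600k+2)$.

For the right side, fix $t$ and $h$, drop these subscripts, and let $\phi$ be the fraction of the row's cells that are live. Given the past and $\rho$, the quantity $P_h\cdot q$ has mean $\phi\rho/2$ and variance at most $1/k$. By (5), $z=\operatorname{sign}\rho$ unless one of the following occurs.

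- $|\rho|<1/10$. This case contributes at most $1/200$ to $\mathbf E[|\rho|\mathbf 1\{z\ne\operatorname{sign}\rho\}]$.
- $\phi<1/2$. By Lemma 9 and Markov's inequality, this has probability at most $2/25$ on average over rows.
- $P_h\cdot q$ is at least $1/80$ away from its conditional mean. By Chebyshev's inequality, this has probability at most $6400/k\le1/100$.
- The returned policy is not $\epsilon$-optimal. This has probability at most $1/10$.

On average over rows, it follows that
$$\mathbf E[\rho z]=\tfrac12-2\,\mathbf E\big[|\rho|\mathbf 1\{z\ne\operatorname{sign}\rho\}\big]\ge\tfrac12-2\left(\tfrac1{200}+\tfrac2{25}+\tfrac1{100}+\tfrac1{10}\right)>\tfrac1{10}.$$
The right side of (7) thus exceeds $RT/5=720Rk^2$, which is larger than $Rk(600k+2)$. This contradiction proves Proposition 6 and completes the proof of Theorem 1. ∎

## 6 Handling Other Sources of Experience

Neither bound depends on the transitions arriving in parallel. Case (i) of Proposition 6 allows the algorithm to choose adaptively which pairs to sample. Hence (3) holds for any first stage that observes at most $mNA$ transitions in total.

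For the upper bound, suppose experience is generated by a stationary exploration policy $\pi$. Let $t_\pi$ be the maximum, over starting states and state-action pairs, of the expected number of steps until $\pi$ executes that pair, and assume it is finite. The algorithm keeps the first $m$ successors observed from each pair. These have the same joint law as the output of $m$ calls to $\mathrm{PS}(M)$, as one sees by drawing an infinite list of successors for each pair in advance.

By Markov's inequality, each window of $\lceil2t_\pi\rceil$ steps executes a given pair with conditional probability at least $1/2$. A Chernoff bound and a union bound then show that, with probability at least $1-\delta$, all the required transitions are collected within
$$O\big(t_\pi\,(\Lambda k+\log(NA/\delta))\big)$$
steps. The exploration policy therefore affects only the length of the first stage, and the memory bound $\Lambda N^2A/k^2$ is unchanged.

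## References

[1] M. Kearns and S. Singh. Finite-sample convergence rates for Q-learning and indirect algorithms. In *Advances in Neural Information Processing Systems 11*, 1999.

[2] M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

[3] A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. In *NeurIPS*, 2018.

[4] C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. In *ICML*, 2020.

[5] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

[6] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016.

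[7] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

[8] X. Lyu and K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.

[9] M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. In *FOCS*, 2014.

[10] T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In *COLT*, 2015.

[11] I. Dinur, U. Stemmer, D. P. Woodruff, and S. Zhou. On differential privacy and adaptive data analysis with bounded space. In *EUROCRYPT*, 2023.

[12] H. Kaplan, Y. Mansour, K. Nissim, and U. Stemmer. Separating adaptive streaming from oblivious streaming using the bounded storage model. In *CRYPTO*, 2021.

[13] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. In *FOCS*, 2023.

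[14] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NIPS*, 2014.

[15] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

[16] B. Peng and F. Zhang. Online prediction in sub-linear space. In *SODA*, 2023.

[17] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. In *NeurIPS*, 2020.

[18] D. P. Woodruff, F. Zhang, and S. Zhou. On robust streaming for learning with experts: Algorithms and lower bounds. In *NeurIPS*, 2023.

[19] S. Singh and R. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16(3), 227–233, 1994.

[20] E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. In *NeurIPS*, 2023.
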